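# Partition Theorems for $C_k$-free $b$-matchings in Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge set is $C_k$-free if it contains no cycle of length $k$ or less. In bipartite graphs, $C_4$-free 2-matchings have min-max and decomposition theorems like those for matchings, whereas for $k\ge 6$ the existence of a $C_k$-free 2-factor is NP-hard to decide.

In this paper, we show that the edge-colouring theorems of Kőnig and de Werra nevertheless extend to every $k$ when the number of colours is large. There is an absolute constant $c$ such that, for integers $k\ge4$, $t\ge2$ and $q\ge t^{c9^k}$, the edges of every simple bipartite graph of maximum degree at most $qt$ can be partitioned into $q$ $C_k$-free sets whose degrees at each vertex differ by at most one. In particular, every $qt$-regular simple bipartite graph splits into $t$-regular spanning subgraphs of girth greater than $k$. No assumption is made on the order, connectivity or expansion of the graph. For degree bounds $b\le t$, we deduce that the $C_k$-free $b$-matching polytope agrees with the $b$-matching polytope inside the box $[0,1/q]^E$.

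## 1 Introduction

Let $G=(V,E)$ be a finite simple graph and let $b\in\mathbf Z_{\ge0}^V$. A set $M\subseteq E$ is a *$b$-matching* if it has at most $b_v$ edges at each vertex $v$, and a *$b$-factor* if it has exactly $b_v$. When $b$ is a constant $t$, we speak of $t$-matchings and $t$-factors. We call $M$ *$C_k$-free* if all its cycles are longer than $k$. As $k$ grows, $C_k$-free 2-factors interpolate between 2-factors and Hamilton cycles, and one would like to know how much of matching theory survives along the way.

In general graphs, finding a $C_k$-free 2-factor is NP-hard for $k\ge5$ (see [6]). In bipartite graphs, the *square-free* case $k=4$ is well understood. Király [15], Frank [10] and Hartvigsen [13] proved min-max theorems, Hartvigsen [13] and Pap [20] gave algorithms, and Takazawa [23] found analogues of the Dulmage-Mendelsohn and Edmonds-Gallai decompositions. This theory extends to $K_{t,t}$-free $t$-matchings [10] and to certain other forbidden components [24, 25]. Excluding all cycles of length at most six, however, is already NP-hard in bipartite graphs [12]. Moreover, for $t\ge3$ a short cycle in a $t$-factor is not a component, so these results do not address the girth of $t$-factors.

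Probabilistic methods apply to every $k$, but control degrees only approximately. For fixed $k$ and $t$, a standard use of the local lemma partitions a bipartite graph of maximum degree $\Delta$ into $(1+o(1))\Delta/t$ $C_k$-free $t$-matchings; compare Alon [1]. Foucaud, Krivelevich and Perarnau [9] and Perarnau and Reed [21] found spanning subgraphs of large minimum degree without short cycles, and Kang and Perarnau [14] partitioned graphs into few subgraphs without squares. These subgraphs need not be regular. Kun [17] obtained regular graphs of large girth from expanders by also allowing edges between nearby nonadjacent vertices. Christoph et al. [4] showed that regular graphs have cycle factors whose cycles are long on average.

The purpose of the present paper is to prove an exact partition theorem for every $k$. We show that there is an absolute constant $c$ with the following property.

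> If $k\ge4$, $t\ge2$ and $q\ge t^{c9^k}$, then the edges of every bipartite graph of maximum degree at most $qt$ can be partitioned into $q$ $C_k$-free sets, each having degree $\lfloor \deg(v)/q\rfloor$ or $\lceil \deg(v)/q\rceil$ at every vertex $v$.

Without the condition on cycles, this is de Werra's form [7] of Kőnig's edge-colouring theorem [16]. Thus, when $\Delta$ is large in terms of $k$ and $t$, the least number of $C_k$-free $t$-matchings covering a bipartite graph is exactly $\lceil\Delta/t\rceil$. For fixed $k$, the degree $t$ may be as large as a small power of $\Delta$. To our knowledge no such partition theorem was known, and for $t\ge3$ neither was the existence of a single $t$-factor of large girth in every regular bipartite graph of large degree. We also deduce that, for $b\le t$, every fractional $b$-matching with entries at most $1/q$ is a convex combination of $C_k$-free $b$-matchings.

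The proof halves the graph repeatedly, as in Gabow's edge-colouring method [11]. In each halving, we pack short cycles and colour them alternately at random, a device used for degree-preserving sparsification by Chu et al. [5]. This halves the number of short paths between two vertices. That is not enough, because the degrees are halved too. We gain a second factor of two from the unpacked edges, using a discrepancy lemma which keeps the degrees exact and whose bound does not depend on the order of the graph.

Section 2 collects the known theorems that we use. Section 3 constructs the halvings. The partition theorem and its consequences are proved in Section 4.

## 2 Partition and min-max theorems for $b$-matchings

All graphs are finite and simple. We write $\delta(v)$ for the set of edges at $v$, and $\deg_F(v)=|F\cap\delta(v)|$. For $Z\subseteq V$, let $\bar Z=V\setminus Z$ and let $E[Z]$ be the set of edges with both ends in $Z$. For a vector $x$ and a set $S$ of coordinates, $x(S)$ is the sum of $x$ over $S$. Norms are Euclidean.

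A partition $M_1,\dots,M_q$ of $E$, with empty parts allowed, is *equitable* if
$$\lfloor\deg(v)/q\rfloor\le\deg_{M_i}(v)\le\lceil\deg(v)/q\rceil\qquad\text{for all } v \text{ and } i.$$
Proofs of the next three theorems can be found in [22].

**Theorem 1** ([7, 16])**.** *For every $q\ge1$, the edge set of a bipartite graph has an equitable partition into $q$ parts.*

**Theorem 2.** *The maximum size of a $b$-matching in a bipartite graph is $\min_{Z\subseteq V}\{b(\bar Z)+|E[Z]|\}$.*

**Theorem 3.** *For a bipartite graph and $a,b\in\mathbf Z^V$, every vertex of the polytope $\{x\in[0,1]^E \mid a_v\le x(\delta(v))\le b_v \text{ for all } v\}$ is integral.*

We also need the local lemma and the bounded differences inequality.

**Lemma 4** ([8]; see [2])**.** *Consider finitely many events, each determined by some members of a family of independent random variables. Suppose that each event has probability at most $p$ and shares a variable with at most $d$ others. If $3p(d+1)\le1$, then with positive probability none of the events occurs.*

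**Lemma 5** ([19])**.** *Let $X$ be a function of independent random variables, such that changing the $i$th variable changes $X$ by at most $c_i$. Then $\Pr[X\ge\mathbf EX+\lambda]\le\exp(-2\lambda^2/\sum_ic_i^2)$ for every $\lambda>0$.*

## 3 Bisections of bipartite graphs

In this section we fix $k\ge4$. A *bisection* is an equitable partition into two parts, which we call red and blue. We identify it with a vector $z\in\{1,-1\}^E$ satisfying $|z(\delta(v))|\le1$ for all $v$, and we regard each part as a spanning subgraph.

A *round* replaces every part of a partition by the two halves of a bisection of that part. Starting from $E$, any $r$ rounds produce an equitable partition into $2^r$ parts.

### 3.1 Bisections with small discrepancy at each vertex

We first show that every vertex can impose many approximate linear conditions on a bisection. A vector in $\mathbf R^{\delta(v)}$ is extended by zero to the other edges.

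**Lemma 6.** *Let $G$ be a bipartite graph, and for each vertex $v$ let $W_v\subseteq\mathbf R^{\delta(v)}$ be finite. There is a bisection $z$ such that, for all $v$ and all $w\in W_v$,*
$$|\langle w,z\rangle|\le\bigl(\ln(2|W_v|)+5\ln(\deg(v)+2)+6\bigr)\|w\|. \tag{1}$$

We use the following procedure. Moving orthogonally to the gradient and to the leading eigenvectors of an exponential potential is due to Levy, Ramadas and Rothvoss [18]. Releasing a condition when few of its variables remain is due to Beck and Fiala [3]. We keep a separate potential at each vertex and charge its growth to the progress made at that vertex.

**Algorithm Balance**

**Input:** A bipartite graph with even degrees and, for each $v$, a finite set $U_v\subseteq\mathbf R^{\delta(v)}$ of unit vectors.

**Output:** A vector $z\in\{1,-1\}^E$ with $z(\delta(v))=0$ for all $v$.

**Step 0:** Set $z=0$.

**Step 1:** Let $F=\{e\mid |z_e|<1\}$. If $F=\emptyset$, return $z$. Otherwise put $n_v=\deg_F(v)$, and call $v$ *active* if $n_v\ge8$ and $U_v\ne\emptyset$. Write $x^v$ for the restriction of a vector $x$ to $F\cap\delta(v)$. For each active $v$, define
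$$\pi_w=\frac{\exp\langle w,z\rangle}{\sum_{u\in U_v}\exp\langle u,z\rangle}\quad(w\in U_v),\qquad S_v=\sum_{w\in U_v}\pi_w\,w^v(w^v)^{\top}.$$

**Step 2 (Direction):** Find a unit vector $y$ supported on $F$ such that $\langle y,z\rangle\ge0$ and

- (a) $y(\delta(v))=0$ for every $v$;
- (b) for every active $v$, the vector $y^v$ is orthogonal to $z^v$, to $\sum_{w\in U_v}\pi_ww^v$, and to all eigenvectors of $S_v$ with eigenvalue greater than $8/n_v$.

**Step 3 (Update):** Take the largest $\varepsilon\le1/4$ with $z+\varepsilon y\in[-1,1]^E$. Set $z:=z+\varepsilon y$ and go to Step 1.

*Proof of Lemma 6.* Take two copies of $G$ and join the two copies of each vertex of odd degree. The new graph is bipartite and has even degrees, and each degree has grown by at most one. In the first copy let $U_v=\{\pm w/\|w\| \mid 0\ne w\in W_v\}$, and in the second let $U_v=\emptyset$. We run Algorithm Balance on this graph. It maintains $z(\delta(v))=0$, so its output restricts to a bisection of $G$.

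We first show that Step 2 can be carried out. No vertex has $n_v=1$, since the value of $z$ on its only edge in $F$ would be an odd integer. An inactive vertex with $n_v>0$ therefore imposes $1\le n_v/2$ linear equation on $y$.

For an active vertex, $S_v$ is positive semidefinite with trace at most one, so fewer than $n_v/8$ of its eigenvalues exceed $8/n_v$. Such a vertex imposes at most $3+n_v/8\le n_v/2$ equations. Hence there are at most $\sum_vn_v/2=|F|$ equations in total. They are linearly dependent, because the equations (a) have the same sum over the two colour classes of vertices. Thus a nonzero solution exists, and we may normalize it and choose its sign.

An iteration never decreases $\|z\|^2$. It either increases $\|z\|^2$ by at least $1/16$ or removes an edge from $F$ for good. So the algorithm terminates.

For $v$ with $U_v\ne\emptyset$, put $s_v(z)=\sum_{e\in\delta(v)}(1-z_e^2)$ and
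$$\Psi_v(z)=\ln\sum_{w\in U_v}\exp\langle w,z\rangle+5\ln(1+s_v(z)).$$
Consider an iteration in which $v$ is active. We have $\exp x\le1+x+0.55x^2$ for $|x|\le1/4$. By (b), the first term of $\Psi_v$ therefore increases by
$$\ln\sum_{w\in U_v}\pi_w\exp(\varepsilon\langle w,y\rangle)\le0.55\,\varepsilon^2(y^v)^\top S_vy^v\le\frac{4.4\,\varepsilon^2\|y^v\|^2}{n_v}.$$
Since $y^v$ is orthogonal to $z^v$, the quantity $s_v\le n_v$ decreases by exactly $\varepsilon^2\|y^v\|^2$. So the second term decreases by at least $5\varepsilon^2\|y^v\|^2/(n_v+1)$. As $n_v\ge8$, it follows that $\Psi_v$ does not increase.

Let $z^*$ be the value of $z$ at the first moment when $n_v\le7$. For each $w\in U_v$ we have $\langle w,z^*\rangle\le\Psi_v(z^*)\le\Psi_v(0)$. Afterwards at most seven coordinates in $\delta(v)$ change, each by at most two, so $\langle w,z\rangle$ changes by at most $2\sqrt7<6$. Since $U_v=-U_v$, this proves (1). □

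### 3.2 Bisections reducing the number of paths

Given a bipartite graph, repeatedly remove the edges of a shortest remaining cycle, as long as its length is at most $2k$. We call the resulting family $\mathcal Q$ of edge-disjoint cycles a *greedy packing*, and its edges *packed*. The set $R$ of unpacked edges contains no cycle of length at most $2k$.

Each $Q\in\mathcal Q$ has two alternating red-blue colourings. We choose one by a fair coin, independently for each $Q$. For any outcome of the coins, any bisection of $R$ completes this colouring to a bisection of the graph.

Let $p_\ell(G)$ be the maximum, over distinct vertices $u$ and $v$, of the number of $u$-$v$ paths of length $\ell$ in $G$.

**Proposition 7.** *Let $G$ be a bipartite graph of maximum degree at most $\Delta$, where $\Delta\ge2$ and $\Lambda:=k\log_2\Delta\ge10^4$. Let $2\le\ell\le k$ and $L\ge1$, and suppose that*
$$p_i(G)\le L\quad(1\le i<\ell),\qquad P:=p_\ell(G)\ge\Lambda^5L^2.$$
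*Then $G$ has a bisection both of whose halves $H$ satisfy $p_\ell(H)\le P/3$.*

*Proof.* Note that $k\le\Lambda$ and $\Delta^k=2^\Lambda$. For distinct $u$ and $v$, let $\mathcal P_{uv}$ be the set of $u$-$v$ paths of length $\ell$. Then

(\*) every edge lies in at most $kL^2$ paths of $\mathcal P_{uv}$, and every edge at $u$ or $v$ lies in at most $L$ of them.

Indeed, the position of an edge on the path determines its direction, by bipartiteness. There are then at most $L$ choices for the subpath on each side. An edge at $u$ or $v$ can only be an end edge.

Fix a greedy packing $\mathcal Q$, and divide the paths of length $\ell$ into four types.

1. The path has edges in at least two members of $\mathcal Q$. We *mark* two of its edges that lie in different members.
2. The path has edges in exactly one member of $\mathcal Q$, and has an end edge in $R$. We mark one of its packed edges, and choose one end edge in $R$ as its *handle*.
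3. The path is contained in a member of $\mathcal Q$.
4. All other paths.

A path of type 3 is never monochromatic, since $\ell\ge2$.

We next show that $\mathcal P_{uv}$ contains at most $2kL^2$ paths of type 4. At most one of them lies entirely in $R$, since two would give a cycle of length at most $2k$ in $R$. Any other has both end edges in some $Q\in\mathcal Q$, all its edges in $E(Q)\cup R$, and at least one edge in $R$.

Extend that edge along the path in both directions until both ends lie on $Q$. We obtain a path in $R$ of length at most $\ell-2$ which meets $Q$ exactly in its ends. Together with a shorter arc of $Q$ between these ends, it forms a cycle that was available when $Q$ was chosen. Hence $|E(Q)|\le\ell-2+|E(Q)|/2$, and so $Q$ contains a $u$-$v$ path of length at most $\ell-2$.

The members of $\mathcal Q$ are edge-disjoint, so there are at most $(\ell-2)L$ such cycles $Q$. Each has two edges at $u$, and by (\*) accounts for at most $2L$ paths. The number of paths of type 4 is thus at most
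$$1+2(\ell-2)L^2\le2kL^2\le P/48. \tag{2}$$

Now toss the coins. For a pair $u,v$ and a colour $\gamma$, let $X_j$ be the number of paths of type $j$ in $\mathcal P_{uv}$ all of whose marked edges have colour $\gamma$, for $j=1,2$. The variable $X=X_1+X_2/2$ has expectation at most $P/4$.

Let $c_Q$ be the number of paths in $\mathcal P_{uv}$ with a marked edge in $Q$. Changing the coin of $Q$ changes $X$ by at most $c_Q$. We have $c_Q\le2k^2L^2$ by (\*), and $\sum_Qc_Q\le2P$. Lemma 5 gives
$$\Pr\Bigl[X\ge\frac P4+\frac P{48}\Bigr]\le\exp\Bigl(-\frac{P}{4608\,k^2L^2}\Bigr)\le\exp(-2\Lambda^2).$$
This event depends on at most $2\Delta^k$ coins. Each edge lies in at most $k\Delta^k$ paths of length $\ell$, so each coin is involved in at most $4k^2\Delta^k$ events. Lemma 4 therefore applies with $d=8k^2\Delta^{2k}\le8\Lambda^24^\Lambda$. We fix the coins so that, for all $u$, $v$ and $\gamma$,
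$$X_1+X_2/2\le P/4+P/48. \tag{3}$$

It remains to colour $R$. For each ordered pair $(u,v)$ with $\mathcal P_{uv}\ne\emptyset$ and each colour $\gamma$, define $w^{u,v,\gamma}\in\mathbf R^{R\cap\delta(u)}$ as follows. Its entry at $e$ counts the paths of type 2 in $\mathcal P_{uv}$ whose handle is $e$ and whose marked edge has colour $\gamma$. The entries are at most $L$ and sum to at most $P$, so $\|w^{u,v,\gamma}\|\le\sqrt{LP}$.

Each vertex $u$ receives at most $2\Delta^k$ vectors. Lemma 6, applied to $(V,R)$, gives a bisection $z$ of $R$ with
$$|\langle w^{u,v,\gamma},z\rangle|\le\bigl(\ln(4\Delta^k)+5\ln(\Delta+2)+6\bigr)\sqrt{LP}\le4\Lambda\sqrt{LP}\le P/48.$$
The entries of $w^{u,v,\gamma}$ and $w^{v,u,\gamma}$ together sum to $X_2$. Hence the number of paths of type 2 in $\mathcal P_{uv}$ whose marked edge and handle both have colour $\gamma$ is at most
$$\frac{X_2}2+\frac{|\langle w^{u,v,\gamma},z\rangle|+|\langle w^{v,u,\gamma},z\rangle|}2\le\frac{X_2}2+\frac P{48}.$$
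With (2) and (3), this shows that at most $P/4+3P/48<P/3$ paths of $\mathcal P_{uv}$ have all their edges of colour $\gamma$. □

### 3.3 Bisections removing the shortest cycles

Proposition 7 stops at a threshold that depends on $\Delta$. The next two propositions remove the cycles that remain. Put $N_0=(1000k^2)^3$.

**Proposition 8.** *Let $g$ be even with $4\le g\le k$, and let $G$ be a bipartite graph with no cycle shorter than $g$. Suppose that each edge lies in at most $N$ cycles of length $g$, where $N\ge N_0$. Then $G$ has a bisection in which each edge lies in at most $3N/4$ monochromatic cycles of length $g$.*

*Proof.* Fix a greedy packing $\mathcal Q$. We begin with the following claim.

(\*\*) For an edge $e=uv$ and an edge set $Y$, at most $(2|Y|+1)^2$ cycles of length $g$ through $e$ have all their packed edges in $Y$.

For such a cycle $C$, split the path $C-e$ into its first $g/2$ edges from $u$ and its first $g/2-1$ edges from $v$. For each of the two pieces, record its last packed edge together with its direction, or record that it has none. There are at most $(2|Y|+1)^2$ records.

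The part of a piece before the recorded edge has length at most $g/2-1$. It is determined by its ends, because $G$ has no cycle shorter than $g$. Thus the record determines all packed edges of $C$. Two distinct cycles with the same packed edges would have their symmetric difference in $R$, giving a cycle of length at most $2k$ in $R$. This proves (\*\*).

Let $s=\lceil N^{2/3}\rceil$. For each edge $e$ separately, go through the cycles of length $g$ containing $e$. Assign to each cycle one of its packed edges whenever possible, subject to each member of $\mathcal Q$ being used at most $s$ times.

At most $N^{1/3}$ members are used $s$ times, and an unassigned cycle has all its packed edges in these members. By (\*\*), the number of unassigned cycles is at most
$$(4kN^{1/3}+1)^2\le25k^2N^{2/3}\le N/8.$$

Toss the coins. For an edge $e$ and a colour $\gamma$, let $X$ count the cycles through $e$ whose assigned edge has colour $\gamma$. Then $\mathbf EX\le N/2$. In Lemma 5 we have $\sum_Qc_Q^2\le sN\le2N^{5/3}$, so
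$$\Pr[X\ge5N/8]\le\exp(-N^{1/3}/64).$$
Each event depends on at most $N$ coins. The coin of $Q$ matters only for edges on a cycle of length $g$ sharing an edge with $Q$, and hence for at most $4k^2N$ events. So in Lemma 4 we have $d+1\le N^3$. Since $N^{1/3}\ge16000$, it holds that $3N^3\exp(-N^{1/3}/64)\le1$.

We may therefore fix the coins so that $X\le5N/8$ for all $e$ and $\gamma$. Any bisection of $R$ completes the required bisection. □

**Proposition 9.** *Let $g\le k$, and let $G$ be a bipartite graph in which each edge lies in at most $N_0$ cycles of length $g$. Then $kN_0$ rounds suffice to obtain parts with no cycle of length $g$.*

*Proof.* Each cycle of length $g$ shares an edge with fewer than $kN_0$ others. Hence these cycles can be divided into $kN_0$ classes, each consisting of edge-disjoint cycles. In round $i$, within each current part, colour alternately the cycles of class $i$ contained in that part, and bisect its other edges by Theorem 1. After this round no part contains a cycle of class $i$. □

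## 4 Partition theorems for $C_k$-free $b$-matchings in bipartite graphs

We now prove our main result, the counterpart of Theorem 1.

**Theorem 10.** *There is an absolute integer constant $c$ such that the following holds for all integers $k\ge4$, $t\ge2$ and $q\ge q_0(k,t):=t^{c9^k}$. The edge set of every bipartite graph of maximum degree at most $qt$ has an equitable partition into $q$ $C_k$-free parts.*

*Proof.* Choose an integer $c_0$ so large that, for every $k\ge4$, the number $A=c_09^k$ satisfies
$$A/4^k\ge k\bigl(7\cdot2^k\log_2(2kA)+10^9k^7\bigr). \tag{4}$$
This is possible because $9/4>2$. Put
$$\tau=\lceil\log_2t\rceil,\qquad m=A\tau,\qquad\Delta=2^{m+\tau},\qquad\Lambda=k(m+\tau).$$
Then $10^4\le\Lambda\le2kA\tau$ and $2^m\le t^{2A}$. We prove the assertion for every $q\ge2^m$, so that $c=2c_0$ suffices.

**Case 1: $q=2^m$.** It is enough to make all parts $C_k$-free within $m$ rounds, since any unused rounds can be performed arbitrarily. When $j$ rounds remain, every part has maximum degree at most $2^jt\le2^{j+\tau}\le\Delta$.

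Define $L_1=1$ and $L_\ell=\Lambda^5L_{\ell-1}^2$, so that $L_\ell=\Lambda^{5(2^{\ell-1}-1)}$. We claim that, for $\ell=1,\dots,k$, we can reach a partition with at least $m/4^{\ell-1}$ rounds remaining in which every part $H$ satisfies
$$p_i(H)\le L_i\qquad(1\le i\le\ell). \tag{5}$$
For $\ell=1$ this holds at the start, because the graph is simple.

Suppose that the claim holds for $\ell-1$, with $j\ge m/4^{\ell-2}$ rounds remaining. By (4), we have $j\ge15\tau$. Choosing the first edge of a path shows that every part satisfies $p_\ell(H)\le2^{j+\tau}L_{\ell-1}$. Perform
$$r=\lceil0.64(j+\tau)\rceil\le3j/4$$
rounds. In each, bisect a part $H$ by Proposition 7 with $L=L_{\ell-1}$ if $p_\ell(H)>L_\ell$, and arbitrarily otherwise. The bounds for $i<\ell$ pass to subgraphs, so Proposition 7 applies throughout. Since $3^r\ge2^{j+\tau}$, every resulting part satisfies (5), and at least $j/4$ rounds remain. This proves the claim.

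By (5) with $\ell=k$, each edge of each part now lies in at most $L_k$ cycles of any given length $g\le k$ in that part. We treat the even lengths $g=4,6,\dots$ up to $k$ in increasing order.

Suppose that no part has a cycle shorter than $g$. We apply Proposition 8 to every part in which some edge lies in more than $N_0$ cycles of length $g$, and bisect the other parts arbitrarily. After
$$\lceil\log_{4/3}L_k\rceil\le7\cdot2^k\log_2\Lambda$$
rounds, no such part is left. By Proposition 9, another $kN_0=10^9k^7$ rounds remove all cycles of length $g$.

We have $\log_2\Lambda\le\log_2(2kA\tau)\le\tau\log_2(2kA)$. By (4), all the lengths together therefore take at most
$$\tau k\bigl(7\cdot2^k\log_2(2kA)+10^9k^7\bigr)\le m/4^k$$
rounds, and this many are available.

**Case 2: $q>2^m$.** We use induction on $q$. Put $a_v=\lfloor\deg(v)/q\rfloor$ and $b_v=\lceil\deg(v)/q\rceil\le t$. Call an edge set *fair* if its degree at each $v$ lies in $[a_v,b_v]$.

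By Theorem 1, we can partition $E$ into $q$ fair sets. The union of $2^m$ of them has degree in $[2^ma_v,2^mb_v]$ at each $v$. By Case 1, this union can be repartitioned into $2^m$ fair $C_k$-free sets. Let $M$ be one of these.

Then $E\setminus M$ is a disjoint union of $q-1$ fair sets, so its degree at $v$ lies in $[(q-1)a_v,(q-1)b_v]$. By induction it has an equitable partition into $q-1$ $C_k$-free parts, and these parts are fair. Adding $M$ gives the required partition. □

The first consequence is an analogue of Kőnig's edge-colouring theorem.

**Corollary 11.** *Let $k\ge4$ and $t\ge2$, and let $G$ be a bipartite graph of maximum degree $\Delta\ge t\,q_0(k,t)$.*

(i) *The least number of $C_k$-free $t$-matchings covering $E$ is $\lceil\Delta/t\rceil$.*

(ii) *If $G$ is regular, then it has $\lfloor\Delta/t\rfloor$ edge-disjoint $C_k$-free $t$-factors. They partition $E$ when $t$ divides $\Delta$.*

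*Proof.* A vertex of degree $\Delta$ gives the lower bound in (i), and Theorem 10 with $q=\lceil\Delta/t\rceil$ gives the upper bound. For (ii), let $q=\lfloor\Delta/t\rfloor$. By Theorem 1, $E$ is a disjoint union of $\Delta$ perfect matchings. Apply Theorem 10 to the union of $qt$ of them. □

The next theorem corresponds to Theorem 3.

**Theorem 12.** *Let $k\ge4$, $t\ge2$ and $q\ge q_0(k,t)$ be integers, and let $G$ be a bipartite graph. Suppose that $x\in[0,1/q]^E$ and $x(\delta(v))\le t$ for all $v$. Then $x$ is a convex combination of incidence vectors of $C_k$-free sets $M$ satisfying*
$$\lfloor x(\delta(v))\rfloor\le\deg_M(v)\le\lceil x(\delta(v))\rceil\qquad(v\in V). \tag{6}$$

*Proof.* By Theorem 3, the vector $qx$ is a convex combination of incidence vectors $\chi_F$ of sets $F$ with $q\lfloor x(\delta(v))\rfloor\le\deg_F(v)\le q\lceil x(\delta(v))\rceil$ for all $v$. Each such $F$ has maximum degree at most $qt$. Theorem 10 partitions it into $q$ $C_k$-free sets satisfying (6), and $\chi_F/q$ is the average of their incidence vectors. □

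Thus, for $b\in\{0,\dots,t\}^V$, the convex hulls of the $b$-matchings and of the $C_k$-free $b$-matchings agree inside $[0,1/q]^E$. The same holds for $b$-factors. In particular, for arbitrary edge costs, a fractional $b$-factor in this box costs at least as much as some $C_k$-free $b$-factor.

Finally, Theorem 2 has the following counterpart.

**Corollary 13.** *Let $k$, $t$, $q$ and $G$ be as in Theorem 12, and let $b\in\{0,\dots,t\}^V$. The maximum size $\nu$ of a $C_k$-free $b$-matching in $G$ satisfies*
$$\min_{Z\subseteq V}\Bigl\{b(\bar Z)+\frac{|E[Z]|}q\Bigr\}\le\nu\le\min_{Z\subseteq V}\{b(\bar Z)+|E[Z]|\}.$$

*Proof.* The upper bound follows from Theorem 2. By the same theorem, a maximum $qb$-matching has size $\min_Z\{qb(\bar Z)+|E[Z]|\}$. Theorem 10 partitions it into $q$ $C_k$-free $b$-matchings, and the largest of these gives the lower bound. □

Let us compare this with the square-free case. For $k=4$ and $b\le2$, the exact formula [10, 20] corrects the term $|E[Z]|$ of Theorem 2 by subtracting the number of components of $(Z,E[Z])$ that are squares. For $k\ge6$, an exact and efficiently checkable formula cannot exist unless NP $=$ coNP. Corollary 13 shows that dividing the same term by a constant depending only on $k$ and $t$ always yields a lower bound, with the term $b(\bar Z)$ unchanged.

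We close with two examples concerning the hypotheses of Theorem 10. First, bipartiteness cannot be dropped, however large the degree is. For even $\Delta\ge4$, take $\Delta/2$ triangles sharing a vertex $v$. For each other vertex $u$ of these triangles, take a new copy of $K_{\Delta+1}$, delete a matching of size $(\Delta-2)/2$, and join $u$ to the ends of the deleted edges. The resulting graph is $\Delta$-regular, and every cycle through $v$ is a triangle. So it has no $C_3$-free 2-factor.

Second, for even $k$, let $M$ be a $C_k$-free $t$-factor of $K_{qt,qt}$. The $t(t-1)^{k/2-1}$ paths of length $k/2$ in $M$ from a fixed vertex end at distinct vertices of one side. Hence $q\ge(t-1)^{k/2-1}$. For fixed $k$, the threshold for $q$ in Theorem 10 must therefore grow polynomially in $t$, as ours does. The best exponent lies between $k/2-1$ and $c9^k$, and we have not determined it.
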